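# Nearly Tight Tail Bounds for the Smoothed Running Time of k-Means with Bregman Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothed analyses of the k-means method have concentrated on the expected number of iterations. For Bregman divergences, Manthey and Röglin bounded it by $\mathrm{poly}(n^{\sqrt k},1/\sigma)$ and by $k^{kd}\,\mathrm{poly}(n,1/\sigma)$. We bound the whole upper tail. For every divergence of their four families, and for all $t\ge \mathrm{poly}(n,d,1/\sigma)$, the probability that some run takes $t$ iterations is at most
$$\exp\bigl(-\Omega(d\log^2t/\log\log t)\bigr).$$
(For Mahalanobis distances, the polynomial also involves the condition number.) Up to the factor $\log\log t$, the exponent is optimal, even for squared Euclidean distances and Gaussian noise. In particular, every fixed moment of the running time is polynomial. The noise may be correlated between points, and an adversary may relocate $O(\log n/\log\log n)$ points after seeing it. Relocating $\omega(\log n)$ points can make the running time superpolynomial.

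## 1 Introduction

The k-means method [9] clusters $n$ points in $\mathbb R^d$ by alternating two steps: each point joins its closest center, and each center moves to the mean of its cluster. Closeness can be measured by any Bregman divergence [4], such as the squared Euclidean distance or the Kullback-Leibler divergence. The method is usually fast, although Vattani [14] found planar instances that require $2^{\Omega(n)}$ iterations.

Smoothed analysis [13] explains such discrepancies by adding random noise of magnitude $\sigma$ to an adversarial input. For squared Euclidean distances and independent Gaussian noise, Arthur and Vassilvitskii [3] bounded the expected number of iterations by $\mathrm{poly}(n^k,1/\sigma)$. After an improvement by Manthey and Röglin [10], a polynomial bound was obtained by Arthur, Manthey, and Röglin [2]. For Bregman divergences, Manthey and Röglin [11] proved the bounds $\mathrm{poly}(n^{\sqrt k},1/\sigma)$ and $k^{kd}\,\mathrm{poly}(n,1/\sigma)$.

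Even a polynomial expectation says little about how rare slow inputs are. Markov's inequality bounds the probability of $t$ iterations only by $\mathrm{poly}(n,1/\sigma)/t$, which is compatible with an exponential variance. For the number of Pareto optima, this issue was addressed by the moment bounds of Röglin and Teng [12] and of Brunsch and Röglin [6]. Bläser and Manthey [5] speak of *robust* smoothed polynomial running time if all moments are polynomial. We are not aware of such a result for k-means, even in the Euclidean case. In this paper, we determine the exponent of the tail up to a doubly logarithmic factor.

Section 2 introduces the model, and Section 3 summarizes the results. The analysis is carried out in Section 4 and applied in Section 5. Section 6 contains the lower bound, and Section 7 lists open problems.

## 2 Preliminaries

### 2.1 Bregman Divergences

Let $D\ge1$, and let $\Omega\subseteq[-D,D]^d$ be an open convex set that contains an open ball of radius $1/D$ with center $x_0$. The *depth* $\rho(x)=\min\{1,\operatorname{dist}(x,\partial\Omega)\}$ is a concave function on $\Omega$. For a twice continuously differentiable convex function $\Phi:\Omega\to\mathbb R$, let
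$$\ell_c(x)=\Phi(c)+\nabla\Phi(c)\cdot(x-c),\qquad d_\Phi(x,c)=\Phi(x)-\ell_c(x).$$
Thus the center closest to $x$ is the one that maximizes $\ell_c(x)$. We assume that there are $\xi,Q>0$ with
$$d_\Phi(x,c)\ge\xi\|x-c\|^2\quad\text{and}\quad\|\nabla^2\Phi(x)\|\le Q/\rho(x)^2\qquad(x,c\in\Omega),\tag{1}$$
and we put $\kappa=\max\{1,Q/\xi\}$. The second condition allows singularities at the boundary. Adding the first condition for $(x,c)$ and $(c,x)$ gives
$$\|\nabla\Phi(x)-\nabla\Phi(c)\|\ge2\xi\|x-c\|.\tag{2}$$

### 2.2 k-Means Method

Let $\mathcal X$ be a list of $n$ points in $\Omega$. We use the same letter for a point and its position. A clustering $\mathcal C^t=(C_1^t,\dots,C_k^t)$ has the centers of mass $c_i^t=\operatorname{cm}(C_i^t)$ and the potential $\sum_i\sum_{x\in C_i^t}d_\Phi(x,c_i^t)$. An iteration produces $\mathcal C^{t+1}$ by assigning each point to the closest center $c_i^t$. Ties go to the smallest index, and empty clusters are removed. The method stops when the clustering does not change. Our upper bounds allow the first clustering to be arbitrary.

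We use the identity [4, Proposition 1]
$$\sum_{x\in C}d_\Phi(x,c)=\sum_{x\in C}d_\Phi(x,\operatorname{cm}(C))+|C|\,d_\Phi(\operatorname{cm}(C),c).\tag{3}$$
It shows that the potential drops by at least $\xi s^2$ if a center moves by a distance $s$. If the potential does not drop, then all reassigned points go to smaller indices. Hence no clustering is repeated before termination.

The tie rule is immaterial if $\mathcal X$ has a density. For disjoint nonempty sets $A,B\neq\{x\}$, the triple $(x,\operatorname{cm}(A),\operatorname{cm}(B))$ then has a density. So almost surely there are no ties after the first iteration.

### 2.3 Perturbation Models

**Definition 2.1.** Let $\phi\ge1$. A random input $\mathcal X$ with density $f$ on $\mathbb R^{nd}$ is *$\phi$-smooth* if the following holds for every subset $I$ of the $nd$ coordinates: there is a function $g_I\ge0$ of the coordinates outside $I$ such that $f\le g_I$ on $\Omega^n$ and $\int g_I\le\phi^{|I|}$.

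This is a continuous form of a bound on the average conditional min-entropy [7]. We use it only through the following consequence of Fubini's theorem.

**Fact 2.2.** Let $E\subseteq\Omega^n$ be an event. Suppose that, however the coordinates outside $I$ are fixed, the resulting section of $E$ has volume at most $v$. Then $\Pr[E]\le\phi^{|I|}v$.

Here are two examples.

(a) Suppose that each coordinate, conditioned on all others, has density at most $\phi$. This means $f\le\phi\int f\,\mathrm dy$ for every coordinate $y$. Iterating this inequality, we can take $g_I$ to be $\phi^{|I|}$ times the marginal density. No independence is needed.

(b) Independent points with densities at most $\sigma^{-d}$, where $\sigma\le1$, are $(2D/\sigma)^d$-smooth. To see this, bound the density of each point that has a coordinate in $I$ by $\sigma^{-d}$ on the cube.

After $\mathcal X$ has been drawn, an adversary may relocate up to $b$ points within $\Omega$ and then choose $k$ and the initialization. We write $T_b$ for the largest number of iterations that it can achieve. The usual smoothed model is the case $b=0$.

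## 3 Our Contributions

### 3.1 Smoothed Analysis

**Results.** Our main result (Theorem 5.1) states that there are absolute constants $C,c>0$ such that every $\phi$-smooth input satisfies
$$\Pr[\mathcal X\subseteq\Omega\text{ and }T_b\ge t]\le\exp\Bigl(-\frac{c\,d\log^2t}{\log\log t}\Bigr)\qquad\text{for all }t\ge(2ndD\phi\kappa)^C(b+1)^{Cb}.$$
We apply it to Mahalanobis distances, Kullback-Leibler divergence, generalized I-divergence, and Itakura-Saito divergence (Theorem 5.2). In all four cases, $\mathrm E[T_b^q]^{1/q}$ is polynomial for $q=O(d\log n/\log\log n)$ and $b=O(\log n/\log\log n)$. The results of [11] concern $q=1$ and $b=0$.

Our assumptions differ from the abstract ones of [11] in two ways. First, we need an upper bound on the Hessian, as does their Theorem 5.2 but not their Theorem 5.1. Second, their abstract noise model is covered only through Example (b), which gives a polynomial threshold for fixed $d$. The applications in Section 5 hold in every dimension. We have not optimized $C$ and $c$.

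**Main Idea and Technical Difficulties.** If a cluster passes through three different sets while its center hardly moves, then the data points almost satisfy a linear relation. Relations that hold up to an error $\varepsilon$ and span a space of dimension $R$ have probability about $\varepsilon^{Rd}$. Our first ingredient is deterministic: a sequence of iterations whose relations have rank $R$ has length at most $n(R+2)^{O(R+1)}$, whatever $k$ and $d$ are. The case $R=0$ corresponds to the *epochs* of [2, 3, 10]. Measuring long sequences by a rank is an idea from the smoothed analysis of local max-cut [1, 8].

The rank alone does not pay for a union bound over the $m$ points that change clusters. Our second ingredient gains a factor $\varepsilon^{\Omega(m)}$ because these points are close to bisectors. We take transition graphs, approximate centers, and the distinction between balanced and unbalanced clusters from [2]. Giving up some points in order to keep the centers fixed is an idea from [11, Lemma 4.1]. The new difficulty is that we must gain from many transition graphs at once, and these graphs share points.

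### 3.2 Lower Bounds

For squared Euclidean distances, Gaussian noise, and $d\ge25$, the probability of $t$ iterations can be $\exp(-O(d\log^2t))$, and $b$ relocated points can force $2^{\Omega(b)}$ iterations (Theorem 6.2). So the tail and the dependence on $b$ are optimal up to factors of $\log\log t$ and $\log b$ in the exponents.

## 4 Smoothed Analysis of k-Means with Bregman Divergences

Section 4.1 shows that only few points belong to clusters whose centers are close to the boundary or to each other. Section 4.2 proves that long sequences have large rank. Section 4.3 describes such sequences by patterns, and Sections 4.4 and 4.5 bound the probability of a pattern.

Scaling $\Phi$ and subtracting an affine function do not affect k-means. So we assume $\xi=1$ and $\ell_{x_0}=0$. Fix an integer $r\ge2$ and a number
$$N\ge\max\{n,d,D,\phi,\kappa,r^r\},\qquad\text{and put}\qquad\eta=N^{-\alpha},\quad\varepsilon=N^{-\beta},\quad U=N/\eta.$$
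Here $\alpha$ is a large absolute constant, and $\beta$ is an absolute constant that is large compared to $\alpha$. In particular, $2n\eta\le1/2$ and $2n\varepsilon\le\eta/4$. Constants hidden by $O(\cdot)$ are absolute and independent of $\alpha$ and $\beta$. We assume $b\le r/(\beta+5)$. All events are tacitly intersected with the event that the input drawn lies in $\Omega$.

The points of depth at least $\eta/2$ form a convex set that contains $x_0$. The gradient of $\ell_c(x)$ with respect to $c$ is $\nabla^2\Phi(c)(x-c)$, and $\nabla\Phi(x_0)=0$. Hence, for $c,c'$ of depth at least $\eta/2$ and $x,x'\in[-D,D]^d$,
$$|\ell_c(x)-\ell_{c'}(x')|\le\Lambda\bigl(\|c-c'\|+\|x-x'\|\bigr),\qquad\Lambda=8\kappa D\sqrt d/\eta^2.\tag{4}$$
Taking $c'=x_0$ gives $|\ell_c(x)|\le U^{O(1)}$.

Let $\Gamma\subseteq[-D,D]^d$ be a grid of at most $(N^3/\varepsilon)^d$ points that comes within $\varepsilon$ of every point of the cube. For the analysis, we round the relocated points to $\Gamma$. The number of choices for these points and their rounded positions is at most
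$$\bigl((n+1)|\Gamma|\bigr)^b\le N^{rd}.\tag{5}$$
For the rest of this section, we fix one choice. Thus at most $b$ points are *fixed* grid points, and the others are *random*. The k-means method runs on positions $\tilde x\in\Omega$, where $\tilde x=x$ for random points and $\|\tilde x-x\|\le\varepsilon$ for fixed points.

### 4.1 A Property of Perturbed Point Sets

If $\rho(x)\le s\le1/2$, then one of the $2d$ points $x\pm2s\sqrt d\,\mathbf e_p$ lies outside $\Omega$, because their convex hull contains the ball of radius $2s$ around $x$. For a given sign and coordinate $p$, this confines $x_p$ to an interval of length $2s\sqrt d$. By Fact 2.2,
$$\Pr[\text{at least $j$ random points have depth at most $s$}]\le(4nd^{3/2}\phi s)^j.\tag{6}$$

Call a set of points *flat* if it lies within distance $4n\eta$ of a hyperplane. Two disjoint nonempty sets $A,B$ form a *close pair* if $A\cup B$ is flat and $\|\operatorname{cm}(A)-\operatorname{cm}(B)\|\le5\eta$.

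**Lemma 4.1.** Except with probability $N^{-3rd}$, there is a set $Z^*$ of at most $6rd$ points that contains all fixed points, all random points of depth at most $2n\eta$, and all close pairs.

*Proof.* We exclude three events, each of probability at most $(N^{O(1)}\eta)^{rd}$. This suffices if $\alpha$ is large.

The first event is that $rd$ random points have depth at most $2n\eta$. It is covered by (6).

The second event is that there are $r$ disjoint flat sets of $2d$ random points each. For each set, solve the equation of its hyperplane for the coordinate $p$ in which the normal vector is largest in absolute value. Round the $d$ coefficients to multiples of $\eta$. There are $(N^{O(1)}/\eta)^d$ possible results. Given the result, the $p$-th coordinate of each of the $2d$ points is confined by its other coordinates to an interval of length $N^{O(1)}\eta$. Fact 2.2 and a union bound give probability at most $N^{O(rd)}\eta^{-rd}\eta^{2rd}$.

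If the second event does not occur, let $Z_1$ consist of the fixed points and a maximal disjoint family of such flat sets. Then $|Z_1|\le3rd$, and every flat set has fewer than $2d$ points outside $Z_1$. Starting with $Z_1$, keep adding close pairs that are not yet contained in the current set.

The third event is that $r$ pairs can be added. They then lie in a set of at most $5rd$ points, so there are at most $N^{O(rd)}3^{5r^2d}=N^{O(rd)}$ possible lists of pairs. Each pair contains a random point that is in no earlier pair. Given the other points of the pair, this point is confined to a cube of side $10n\eta$. Integrating over these $r$ points from last to first gives volume at most $(10n\eta)^{rd}$, and Fact 2.2 applies.

If none of the events occurs, the process ends with at most $5rd$ points. We add the random points of small depth to obtain $Z^*$. ∎

### 4.2 Long Sequences Have Large Rank

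This subsection is deterministic. Consider a family of clusterings. The *states* of cluster $i$ are the sets that it assumes in the family, viewed as vectors in $\{0,1\}^{\mathcal X}$. A *relation* of cluster $i$ is a vector with coordinate sum zero in the span of the differences of its states. Let $\mathcal V$ be the span of the relations of all clusters. The *rank* of the family is $\dim\mathcal V$. A cluster is *heavy* if it has at least three states, and *light* otherwise.

In the next two lemmas, $\mathcal C^0,\dots,\mathcal C^u$ are distinct consecutive clusterings of a run, no cluster is removed between them, and $R$ is their rank.

**Lemma 4.2.**

1. There are at most $4R(R+1)$ heavy clusters.
2. The tuple $H^t$ of the states of the heavy clusters at time $t$ takes at most $(2(2R+1)^2)^{2R}$ values.
3. Every point visits at most three light clusters.

*Proof.* We first find a set $S$ of at most $2R$ points such that no nonzero $v\in\mathcal V$ is nonnegative on $S$. This is an instance of Steinitz's theorem on positive spanning sets. Choose a set $S_1$ of $R$ coordinates that determine the vectors of $\mathcal V$. On $\mathcal V$, we have
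$$-\sum_{x\in S_1}v(x)=\sum_{x\notin S_1}v(x).$$
By Carathéodory's theorem for cones, this functional on $\mathcal V$ is a nonnegative combination of at most $R$ coordinates. Add these to $S_1$ to obtain $S$. If $v\ge0$ on $S$, then $v$ vanishes on $S_1$, so $v=0$.

Let $s_1,s_2,s_3$ be distinct states of a cluster. Three vertices of a cube are not collinear, so there is a nonzero relation $\lambda(s_2-s_1)+\mu(s_3-s_1)$. It must take both signs on $S$. Therefore $s_1$ and $s_2$ cannot both vanish on $S$, and the three states cannot all agree on $S$. So a heavy cluster has at most one state disjoint from $S$, which we call *idle*. Moreover, it has at most two states with any given intersection with $S$. At any time, at most $2R$ heavy clusters are not idle.

For $z\in S$, order the heavy clusters that have an idle state by the divergence of $z$ from their idle center, breaking ties by index. If $z$ enters an idle cluster, then none of the earlier clusters in this order is idle. So the cluster entered is among the first $2R+1$. Every heavy cluster is either not idle at time $0$ or is entered in this way. Hence their number $h$ is at most $2R+2R(2R+1)$, which proves (1).

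The tuple $H^t$ is determined by the heavy cluster, if any, of each point of $S$, together with one bit for each heavy cluster that is not idle. This leaves at most $(h+1)^{2R}2^{2R}$ values, which proves (2).

For a point $x$, let $L(x)$ be the set of light clusters that contain $x$ at some but not all times. Each has one state with $x$ and one without. Order $L(x)$ by the divergence of $x$ from the center of the state without $x$, breaking ties by index. Let $i_1(x)$ and $i_2(x)$ be the first two clusters, as far as they exist. When $x$ enters a light cluster, this must be the first cluster of $L(x)$ other than the one that $x$ leaves. So $x$ enters no light cluster except $i_1(x)$ and $i_2(x)$, which proves (3). ∎

**Lemma 4.3.** $u\le1+2(n+1)\bigl(2(2R+1)^2\bigr)^{4R}$.

*Proof.* The *signature* of a time $t\in\{2,\dots,u\}$ consists of $H^{t-1}$, $H^t$, the parity of $t$, and the set of points that have been in a heavy cluster at some time up to $t$. This set only grows, so it takes at most $n+1$ values. By Lemma 4.2, it suffices to show that the signatures are distinct.

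We first describe how a point $x$ moves, writing $i_1,i_2$ for $i_1(x),i_2(x)$. If $x$ passes from a heavy to a light cluster, it enters $i_1$. If $x$ is in a cluster $i\in L(x)$, then the states of all clusters of $L(x)$ are determined. So if its next cluster is light, this cluster is a function $g(i)$ of $i$. We have $g(i)\in\{i,i_1\}$ for $i\ne i_1$, and $g(i_1)\in\{i_1,i_2\}$. Consequently, for $t\ge2$, the iterate $g^t(i)$ depends only on $i$ and the parity of $t$.

Suppose that $t\ne t'$ have the same signature. Since $\mathcal C^t\ne\mathcal C^{t'}$, the set $Y$ of points assigned differently at these times is not empty. Let $x\in Y$. As $H^t=H^{t'}$, the point $x$ is in light clusters at times $t$ and $t'$. It is also in light clusters at times $t-1$ and $t'-1$. Otherwise it would be in a heavy cluster at both of these times and would enter $i_1$ in both iterations.

By the parity observation and the equality of the signatures, $x$ has visited a heavy cluster before both times. So its clusters at times $t-1$ and $t'-1$ lie on the $g$-orbit of $i_1$, and their images under $g$ differ. This forces $g(i_1)=i_2$ and $g(i_2)=i_1$. Thus $x$ moves from $i_1$ to $i_2$ in one of the iterations $t-1\to t$ and $t'-1\to t'$, and from $i_2$ to $i_1$ in the other.

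Let $J$ be the set of clusters whose states at times $t$ and $t'$ differ. Each $i\in J$ is light, and its state is determined by whether it contains a certain point of $Y$. Hence
$$C_i^{t-1}=C_i^{t'}\quad\text{and}\quad C_i^{t'-1}=C_i^t\qquad(i\in J).$$
The union of the clusters in $J$ is the same at times $t$ and $t'$, and so at all four times. Both iterations therefore redistribute these points within $J$, and neither increases their contribution to the potential. One of them moves a point to a larger index and decreases the contribution strictly. This is impossible, because the two iterations undo each other on $J$. ∎

### 4.3 Patterns

Let $w=2+2(n+1)(8r^2)^{4r}$, so that $w\le N^{O(1)}$. A *slow sequence* consists of distinct consecutive clusterings $\mathcal C^{-1},\mathcal C^0,\dots,\mathcal C^w$ of a run, without removal of a cluster, such that $\|c_i^t-c_i^0\|\le\varepsilon$ for all $i$ and $t$. We record only a small part of such a sequence.

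Let $M$ be a set of points, and let each $x\in M$ have a nonconstant sequence of *labels* $\pi_0(x),\dots,\pi_{2r}(x)\in\{1,\dots,4r^2+n\}$. These sequences define $2r+1$ clusterings of $M$, in which clusters may be empty. Put
$$v_i^a(x)=[\pi_a(x)=i]-[\pi_0(x)=i],\qquad\delta_i^a=\sum_{x\in M}v_i^a(x).$$
The space $\mathcal V$ of these clusterings is spanned by the vectors
$$v_i^a\ \text{ with }\delta_i^a=0,\qquad\text{and}\qquad\delta_i^{a'}v_i^a-\delta_i^av_i^{a'}.\tag{7}$$

**Definition 4.4.** A *pattern* consists of $M$, the labels, and a set $Z\subseteq M$ with $|Z|\le6rd$. We require that the rank is at least $r$ and that each point has at most four different labels greater than $4r^2$. A label is *regular* if it is a label of some point of $M\setminus Z$. The pattern *occurs* if there are points $c_i\in\Omega$ with the following properties:

- **(P1)** $\bigl\|\sum_xv_i^a(x)(x-c_i)\bigr\|\le2n\varepsilon$ for all $i$ and $a$.
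- **(P2)** $\rho(c_i)\ge\eta$ and $\|c_i-c_j\|\ge\eta$ for all regular labels $i\ne j$.
- **(P3)** $|\ell_{c_i}(x)-\ell_{c_j}(x)|\le4\Lambda\varepsilon$ whenever $i$ and $j$ are regular labels of $x\in M$.

Each point has at most $(n+1)^4(4r^2+4)^{2r+1}\le N^{O(1)}$ possible label sequences. So there are $N^{O(m)}$ patterns with $|M|=m$.

**Lemma 4.5.** If the set $Z^*$ of Lemma 4.1 exists and there is a slow sequence, then some pattern occurs.

*Proof.* By Lemma 4.3, there is a smallest $u\le w$ such that $\mathcal C^0,\dots,\mathcal C^u$ has rank at least $r$. Choose $r$ independent generators of the form (7) for this family. Together they involve time $0$ and at most $2r$ other times. Keep these clusterings, with repetitions if necessary. Let $M$ be the set of points on which they do not all agree, and let $Z=Z^*\cap M$.

The family $\mathcal C^0,\dots,\mathcal C^{u-1}$ has rank less than $r$, so it has at most $4r^2$ heavy clusters. Give them distinct labels up to $4r^2$, and give the other clusters distinct larger labels. A point visits at most three of the other clusters before time $u$, and at most one more at time $u$. So we have a pattern.

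Take $c_i=c_i^0$. If the $a$-th clustering kept is $\mathcal C^t$, then
$$\sum_xv_i^a(x)(\tilde x-c_i)=|C_i^t|\,(c_i^t-c_i),$$
which gives (P1).

For (P2), let $i$ be regular. Then $C_i^t\not\subseteq Z^*$ for some $t\ge0$. If $\rho(c_i)<\eta$, then $\rho(c_i^t)\le2\eta$. By concavity, $\rho(\tilde x)\le2n\eta$ for all $x\in C_i^t$. This gives $C_i^t\subseteq Z^*$, a contradiction.

If $\|c_i-c_j\|<\eta$, then $\|c_i^t-c_j^t\|\le3\eta$. Both clusters are nonempty, so the tie rule implies $c_i^{t-1}\ne c_j^{t-1}$. The bisector of these two centers is a hyperplane that weakly separates $C_i^t$ from $C_j^t$. In each of the two clusters, the average distance from this hyperplane is therefore at most $3\eta$, and every single distance is at most $3n\eta$. After rounding, $C_i^t$ and $C_j^t$ form a close pair, which is again a contradiction.

For (P3), let $x\in C_i^t$. Then $\ell_{c_i^{t-1}}(\tilde x)\ge\ell_{c_j^{t-1}}(\tilde x)$, and (4) yields $\ell_{c_i}(x)\ge\ell_{c_j}(x)-4\Lambda\varepsilon$. The same holds with $i$ and $j$ exchanged. ∎

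### 4.4 Patterns of Large Rank

**Lemma 4.6.** A pattern of rank $R$ occurs with probability at most $N^{O(Rd)}\varepsilon^{Rd/2}$.

*Proof.* Each vector $v$ in (7) is integral, and (P1) implies $\|\sum_xv(x)x\|\le4n^2\varepsilon$. Restricted to the random points, these vectors have rank at least $R-b\ge R/2$. Choose $R-b$ of the vectors and $R-b$ random points that give a nonsingular matrix. Its determinant is at least $1$ in absolute value. Given all other points, the chosen points are thus confined to a set of volume at most $(8n^2\varepsilon)^{(R-b)d}$. Apply Fact 2.2. ∎

### 4.5 Patterns with Many Points

We want to move points across bisectors while keeping most centers in place. The following lemma provides the directions.

**Lemma 4.7.** Every loopless directed multigraph with $m$ edges has a set $\mathcal T$ of at least $m/32$ *test edges*, and flows $f_e$ for $e\in\mathcal T$, with these properties:

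1. $f_e$ has values in $\{0,\pm1\}$ and is nonzero on at most three edges.
2. $f_e(e)=1$, and $f_e$ vanishes on all other test edges.
3. $f_e$ is conserved at every vertex of degree at least two that is an end of some test edge.

*Proof.* Call two edges parallel if they have the same ends, regardless of direction. If at least $m/2$ edges have a parallel edge, there are at least $m/6$ disjoint parallel pairs. Take one test edge from each pair, with the unit circulation on that pair.

Otherwise, mark each vertex independently with probability $1/2$. Let $\mathcal T$ consist of the edges for which both ends are marked and each end has degree one or an unmarked neighbor. If an edge $ij$ has no parallel edge, then each of its ends of degree at least two has a neighbor outside $\{i,j\}$. So it belongs to $\mathcal T$ with probability at least $1/16$. Fix a marking with $|\mathcal T|\ge m/32$.

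Let $f_e$ send one unit along $e$, continued at each end of degree at least two along one edge to an unmarked vertex. These additional edges are not test edges. Conservation can fail only at vertices that are unmarked or have degree one. ∎

**Lemma 4.8.** A pattern with $m$ points and rank $R$ occurs with probability at most $U^{O(m+Rd)}\varepsilon^{m/32-9Rd}$.

*Proof.* **Rounds.** For $a=1,\dots,2r$, let $F_a$ be the set of points $x\in M\setminus Z$ for which $a$ is the first index with $\pi_a(x)\ne\pi_0(x)$. These sets partition $M\setminus Z$ and consist of random points. We call the points of $Z\cup F_1\cup\dots\cup F_{a-1}$ *old* in round $a$. The vector $v_i^a$ is supported on $F_a$ and the old points.

Let $G_a$ be the multigraph without isolated vertices in which each $x\in F_a$ is an edge from $\pi_0(x)$ to $\pi_a(x)$. Its vertices are regular labels. Fix test edges $\mathcal T_a$ and flows for $G_a$ by Lemma 4.7. A vertex $i$ of $G_a$ is *balanced* if $\delta_i^a=0$. It is a *leaf* if it is not balanced and has degree one.

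There are at most $2R$ balanced vertices in all rounds together. Indeed, their vectors $v_i^a$ lie in $\mathcal V$. Restricted to $F_a$, the vectors of round $a$ are rows of the incidence matrix of $G_a$. Any $j$ such rows have rank at least $j/2$, since every component has at least two vertices. The vectors of round $a$ vanish on $F_{a'}$ for $a'>a$, so these lower bounds add up over the rounds.

**Guesses.** Suppose that the pattern occurs. We replace the $c_i$ by quantities that depend only on the data and on a few guesses, over which we take a union bound at the end.

For a vertex $i$ of $G_a$ that is not balanced, let
$$\hat c_i^a=\frac1{\delta_i^a}\sum_xv_i^a(x)\,x.$$
For a balanced vertex, guess a point $\hat c_i^a\in\Gamma$ within $\varepsilon$ of $c_i$. By (P1), we have $\|\hat c_i^a-c_i\|\le2n\varepsilon\le\eta/4$ in both cases. Hence (P2) gives
$$\hat c_i^a\in\Omega\quad\text{and}\quad\rho(\hat c_i^a)\ge3\eta/4.\tag{8}$$
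For a test edge $e\in\mathcal T_a$ with ends $i,j$, we also get $\|\hat c_i^a-\hat c_j^a\|\ge\eta/2$. By (2), we can guess a coordinate $p(e)$ with
$$\bigl|\partial_{p(e)}\Phi(\hat c_i^a)-\partial_{p(e)}\Phi(\hat c_j^a)\bigr|\ge\eta/\sqrt d.\tag{9}$$

Next we attach a value to each point. For $x\in F_a$, let $V(x)=\ell_{\hat c_i^a}(x)$ with $i=\pi_0(x)$. For each $z\in Z$ that has a regular label, pick one such label $i$ and guess a multiple $V(z)$ of $\varepsilon$ within $\varepsilon$ of $\ell_{c_i}(z)$. By (P3) and (4),
$$|V(x)-\ell_{\hat c_i^a}(x)|\le U^{O(1)}\varepsilon\quad\text{whenever $i$ is a label of $x\in M$ and a vertex of $G_a$.}\tag{10}$$
The total number of possible guesses is at most $U^{O(m+Rd)}\varepsilon^{-2Rd-|Z|}$.

For an end $i$ of a test edge $e\in\mathcal T_a$, define
$$\psi_{i,e}=\begin{cases}v_i^a(e)\Bigl(\delta_i^a\,\Phi(\hat c_i^a)-\sum_{z\ne e}v_i^a(z)V(z)\Bigr)&\text{if $i$ is a leaf,}\\[2pt] \ell_{\hat c_i^a}(e)&\text{otherwise.}\end{cases}$$
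The sum for a leaf runs over the support of $v_i^a$ and involves only old points. Since $\ell_{\hat c_i^a}$ is affine, a leaf satisfies $\delta_i^a\Phi(\hat c_i^a)=\sum_xv_i^a(x)\ell_{\hat c_i^a}(x)$. So (10) shows in both cases that $\psi_{i,e}$ is within $U^{O(1)}\varepsilon$ of $V(e)$. For the ends $i,j$ of $e$, we obtain
$$|\psi_{i,e}-\psi_{j,e}|\le\gamma,\qquad\text{where }\gamma=U^{O(1)}\varepsilon.\tag{11}$$

Now fix the guesses. Let $E_a$ be the event that $F_a\subseteq\Omega$ and that (8), (9), and (11) hold for all vertices and test edges of $G_a$. It depends only on $F_a$ and the old points, and it is well defined once $E_1,\dots,E_{a-1}$ hold.

**The volume of one round.** Let $I_a$ consist of the coordinates $x_{p(e)}$ with $e\in\mathcal T_a$ and $f_e(x)\ne0$. Then $|I_a|\le3|\mathcal T_a|$. Fix all other coordinates such that $E_1,\dots,E_{a-1}$ hold. Write the points of $F_a$ as
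$$x=x^\circ+\sum_{e\in\mathcal T_a}\tau_ef_e(x)\,\mathbf e_{p(e)},$$
where $\tau_e$ is the $p(e)$-th coordinate of the point $e$. By Lemma 4.7(2), this is a change of variables on $\mathbb R^{I_a}$ with determinant one. The new variables are the $\tau_e$ and at most $2|\mathcal T_a|$ coordinates of the $x^\circ$. On $E_a$, their absolute values are at most $D$ and $(n+1)D$, respectively.

Fix the $x^\circ$, and consider an end $i$ of a test edge $e$. Among the variables $\tau$, the point $e$ depends only on $\tau_e$. If $i$ is not a leaf, then $\hat c_i^a$ is constant, either because it was guessed or by Lemma 4.7(3). If $i$ is a leaf, then $\hat c_i^a$ depends only on $\tau_e$ and has derivative $(v_i^a(e)/\delta_i^a)\,\mathbf e_{p(e)}$. In both cases, $\psi_{i,e}$ is a function of $\tau_e$ alone, with derivative $\partial_{p(e)}\Phi(\hat c_i^a)$.

Let $h(\tau_e)=\psi_{i,e}-\psi_{j,e}$. Call a value of $\tau_e$ *bad* if (8) holds at both ends of $e$, and (9) and (11) hold for $e$. At a bad value, $|h|\le\gamma$ and $|h'|\ge\eta/\sqrt d$.

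Put $s=\eta^3/(16\kappa\sqrt d)$. Within distance $s$ of a bad value, both approximate centers have depth at least $\eta/2$. There we have $|h''|\le8\kappa/\eta^2$, so $h'$ keeps its sign and $|h'|\ge\eta/(2\sqrt d)$. Hence two bad values at distance at most $s$ are at distance at most $4\sqrt d\,\gamma/\eta$. The bad values in $[-D,D]$ therefore have measure at most
$$(2D/s+1)\cdot4\sqrt d\,\gamma/\eta=U^{O(1)}\varepsilon.$$
On $E_a$, every $\tau_e$ is bad. So the section of $E_a$ has volume at most $(U^{O(1)}\varepsilon)^{|\mathcal T_a|}$.

**All rounds.** Integrate over $I_{2r},\dots,I_1$ in this order, and apply Fact 2.2 with $I=\bigcup_aI_a$. This gives
$$\Pr\Bigl[\bigcap_aE_a\Bigr]\le U^{O(m)}\varepsilon^{(m-|Z|)/32}.$$
The union bound over the guesses and $|Z|\le6Rd$ complete the proof. ∎

**Lemma 4.9.** The probability that a slow sequence exists is at most $2N^{-3rd}$.

*Proof.* Take the geometric mean of the bounds of Lemmas 4.6 and 4.8 with weights $19/20$ and $1/20$. The resulting exponent of $\varepsilon$ is $Rd/40+m/640$. So a pattern occurs with probability at most $(U^{O(1)}\varepsilon^{1/640})^{m+Rd}$.

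Let $N^{c_0m}$ bound the number of patterns with $m$ points. Choose $\beta$ so large that the base above is at most $N^{-c_0-3}$. Since $R\ge r$, some pattern occurs with probability at most $\sum_{m\ge1}N^{-3m-3rd}\le N^{-3rd}$. Now apply Lemmas 4.1 and 4.5. ∎

## 5 Applying the Smoothed Analysis

**Theorem 5.1.** There are absolute constants $C,c>0$ with the following property. Let $\Phi$ satisfy (1), let $\mathcal X$ be $\phi$-smooth, and let $b\ge0$ be an integer. Then, for all $t\ge(2ndD\phi\kappa)^C(b+1)^{Cb}$,
$$\Pr[\mathcal X\subseteq\Omega\text{ and }T_b\ge t]\le\exp\Bigl(-\frac{c\,d\log^2t}{\log\log t}\Bigr).$$

*Proof.* Let $N$, $r$, and $b$ be as in Section 4. By Lemma 4.9, (5), and (6), two statements hold except with probability $2N^{-2rd}+N^{-3rd}\le N^{-rd}$. First, no choice of the adversary leads to a slow sequence. Second, every point drawn has depth at least $\eta^{rd}$. Assume both.

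We begin with the range of the potential, which equals
$$\sum_x\Phi(\tilde x)-\sum_i|C_i|\,\Phi(c_i).$$
If a cluster contains a point that was not relocated, its center $c$ has depth at least $\rho_0=\eta^{rd}/n$. The point $c+s(x_0-c)$ then has depth at least $\max\{s/D,\rho_0\}$ for $s\in[0,1]$. Taylor's formula at $x_0$ gives
$$0\le\Phi(c)\le4dD^2\kappa\int_0^1\frac{s\,\mathrm ds}{\max\{s/D,\rho_0\}^2}\le4dD^4\kappa\bigl(1+\log(1/\rho_0)\bigr)\le U^{O(1)}.$$
The clusters that consist only of relocated points contribute one of at most $(b+1)^b\le N$ values. So throughout a run, the potential stays in a union of at most $N$ intervals of length $U^{O(1)}$.

Divide the run into blocks of $w+1$ iterations. At most $n$ blocks remove a cluster. Every other complete block before termination is not slow. In such a block, some center moves by at least $\varepsilon/w$ in a single iteration, and the potential drops by at least $\varepsilon^2/w^2$. The number of these blocks is thus at most $N(1+U^{O(1)}w^2/\varepsilon^2)$. Hence $T_b<N^{C_0}$ for an absolute constant $C_0$.

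Given $t$, choose $N=t^{1/C_0}$ and $r=\lfloor\log N/\log\log N\rfloor$. If $C$ is large enough, then $N\ge\max\{n,d,D,\phi,\kappa,r^r\}$ and $r\ge\max\{2,(\beta+5)b\}$. The failure probability $N^{-rd}$ has the claimed form. ∎

We now check the assumptions for the four families of divergences studied in [11]. The unperturbed points lie in the part of the domain inside $[0,1]^d$, relocated points lie in the interior of this set, and $\sigma\in(0,1]$.

### 5.1 Mahalanobis Distances

Let $\Phi(x)=x^TAx$ with $A$ symmetric and positive definite, and let $\Omega=(-D,D)^d$. We can take $\xi=\lambda_{\min}(A)$ and $Q=2\lambda_{\max}(A)$. The noise is any centered Gaussian vector in $\mathbb R^{nd}$ whose covariance matrix $\Sigma$ satisfies $\Sigma\succeq\sigma^2I$ and $\Sigma_{jj}\le1$. Independent noise is a special case. Given all other coordinates, coordinate $j$ has variance $1/(\Sigma^{-1})_{jj}\ge\sigma^2$. So $\phi=1/\sigma$ by Example (a).

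### 5.2 Kullback-Leibler Divergence

Here $\Omega$ is the open standard simplex, $D=2d$, and $\Phi(x)=\sum_{i=1}^{d+1}x_i\log x_i$ with $x_{d+1}=1-\sum_{i\le d}x_i$. The Hessian is $\operatorname{diag}(1/x_i)+\mathbf 1\mathbf 1^T/x_{d+1}$, so we can take $\xi=1/2$ and $Q=2d$.

We use the perturbation of [11]. Independently for each point, draw independent exponential variables $y_1,\dots,y_{d+1}$ with mean $\theta\ge\sigma$. (There, $\theta=8d\sigma^{d/(d+1)}$.) Put $Y=\sum_iy_i$, and replace $x_i$ by $(x_i+y_i)/(1+Y)$.

Given $Y$, the perturbed point is uniform on a translate of $\lambda\Omega$, where $\lambda=Y/(1+Y)$. Its density is $d!/\lambda^d$. Deleting $j$ coordinates projects its support onto a set of volume $\lambda^{d-j}/(d-j)!$. After averaging over $Y$, the density is therefore dominated by a function of the remaining coordinates with integral at most
$$d^j\,\mathrm E\bigl[(1+1/Y)^j\bigr]\le d^j(1+1/\theta)^j.$$
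Here we used $\mathrm E[Y^{-i}]=\theta^{-i}(d-i)!/d!\le\theta^{-i}$ for $i\le d$. Multiplying over the points shows that we can take $\phi=2d/\sigma$.

### 5.3 Generalized I-Divergence and Itakura-Saito Divergence

Let $\Omega=(0,D)^d$. For $\Phi(x)=\sum_ix_i\log x_i$, we can take $\xi=1/(2D)$ and $Q=1$. For $\Phi(x)=-\sum_i\log x_i$, we can take $\xi=1/(2D^2)$ and $Q=1$. We add independent exponential noise of mean $\sigma$ to every coordinate, so $\phi=1/\sigma$. Theorem 5.1 applies equally to any other coordinatewise noise of bounded density. Only the probability of leaving $\Omega$ changes.

### 5.4 Tails and Moments

**Theorem 5.2.** There are absolute constants $C',c'>0$ such that the following holds in each setting of Sections 5.1–5.3. Let $\kappa_0$ be the condition number of $A$ for Mahalanobis distances, and let $\kappa_0=1$ otherwise. Put $t_0=(2nd\kappa_0/\sigma)^{C'}(b+1)^{C'b}$. Then
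$$\Pr[T_b\ge t]\le\exp\Bigl(-\frac{c'd\log^2t}{\log\log t}\Bigr)\qquad\text{for all }t\ge t_0,$$
and
$$\mathrm E[T_b^q]^{1/q}\le t_0\cdot(2+q/d)^{O(1+q/d)}\qquad\text{for all }q\ge1.$$

*Proof.* For Kullback-Leibler divergence, the tail bound is Theorem 5.1. In the other cases, choose $D=t^{1/(8C)}$. Since $\kappa\le2\kappa_0D^2$, Theorem 5.1 applies if $C'$ is large. The input leaves $\Omega$ with probability at most $2nd\,e^{-(D-1)/2}$. This is at most $\exp(-d\log^2t)$ for $t\ge t_0$ and large $C'$.

For the moments, there is a $t_1\le t_0(2+q/d)^{O(1+q/d)}$ such that $\Pr[T_b\ge t]\le t^{-2q}$ for all $t\ge t_1$. Then
$$\mathrm E[T_b^q]\le t_1^q+\int_{t_1}^\infty q\,t^{-q-1}\,\mathrm dt\le t_1^q+1.\qquad∎$$

## 6 Lower Bound

This section uses squared Euclidean distances, and its notation is independent of Section 4. We need an exponential instance with an explicit tolerance to noise. The scheme is Vattani's [14]: a chain of geometrically growing gadgets, each of which restarts its predecessor twice. We give a version in which the tolerance can be read off directly.

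### 6.1 A Stable Instance

**Lemma 6.1.** For every $g\ge1$, there are $O(g)$ points in the unit ball of $\mathbb R^{25}$ and $g+1$ initial centers on which k-means takes at least $2^g$ iterations. This remains true if the instance is embedded in $\mathbb R^d$ with $d\ge25$ and each point is moved by at most $\nu$, for some $\nu=2^{-O(g)}$.

*Proof.* **The points.** Let $K=100$ and $\lambda=K^{-2}$. In $\mathbb R^8$, put $u_a=\mathbf e_a+\mathbf e_{a+1}$ for $a=1,\dots,7$, and
$$v_1=v_4=8\cdot\mathbf 1,\qquad v_2=v_5=-8\cdot\mathbf 1,\qquad v_3=v_6=-\mathbf e_8/4,\qquad v_7=0.$$
Write $\bar u(j)=\sum_{a\le j}u_a$ and $\bar v(j)=\sum_{a\le j}v_a$. Split $\mathbb R^{24}$ into three blocks of size eight, numbered modulo three. For $1\le i\le g$, let $y_{i,a}$ equal $K^iu_a$ in block $i$, equal $K^{i-1}v_a$ in block $i-1$, and vanish in the third block. Let $y_{g+1,a}=0$.

Define thresholds by $\theta_{i,1}=-1/2$ for all $i$, and by $\theta_{i,3}=1+\lambda/16$ and $\theta_{i,6}=1+\lambda/8$ for $i>1$. All other $\theta_{i,a}$ equal $1/2$.

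Let $A$ be a large integer constant, and let $h_i=A^{-1/4}K^i$. For $0\le i\le g$, cluster $i$ has $A$ *anchors* at $\bigl(h_i,\,-\frac1A\sum_ay_{i+1,a}\bigr)$. For $1\le i\le g$, gadget $i$ has the seven points
$$x_{i,a}=\Bigl(\frac{h_{i-1}+h_i}2-\frac{2K^{2i}\theta_{i,a}}{A(h_i-h_{i-1})},\ y_{i,a}\Bigr).$$
Gadget $i$ is in *state* $j_i\in\{0,\dots,7\}$ if $x_{i,a}$ is in cluster $i$ for $a\le j_i$ and in cluster $i-1$ otherwise.

**One iteration.** Suppose that all anchors are in their clusters and every gadget is in such a state. Let $j_0=j_{g+1}=0$ and $S_i=\sum_{a\le j_i}y_{i,a}$. With constants independent of $A$, $i$, and $g$, the centers are
$$c_i=\Bigl(h_i+O(K^iA^{-5/4}),\ \frac{S_i-S_{i+1}}A+O(K^iA^{-2})\Bigr).$$

Let $x$ be an anchor of cluster $i$ or a point of gadget $i$. Put $h=h_i$ in the first case and $h=(h_{i-1}+h_i)/2$ in the second. Up to a term independent of $l$, we have
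$$\|x-c_l\|^2=(h-h_l)^2+O(K^{2\max\{i,l\}}/A).$$
The term $(h-h_l)^2$ is minimal for $l=i$ in the first case and for $l\in\{i-1,i\}$ in the second. For every other $l$, it is larger by $\Omega(K^{2\max\{i,l\}}/\sqrt A)$. So for large $A$, the anchors stay, and $x_{i,a}$ chooses between clusters $i-1$ and $i$. For this choice, we compute
$$\|x_{i,a}-c_{i-1}\|^2-\|x_{i,a}-c_i\|^2=\frac{4K^{2i}}A\bigl(F_{i,a}+O(A^{-1/2})\bigr),$$
where
$$\begin{aligned}F_{i,a}&=\frac{y_{i,a}\cdot(2S_i-S_{i-1}-S_{i+1})}{2K^{2i}}-\theta_{i,a}\\&=u_a\cdot\bar u(j_i)-\tfrac12u_a\cdot\bar v(j_{i+1})+\lambda v_a\cdot\bigl(\bar v(j_i)-\tfrac12\bar u(j_{i-1})\bigr)-\theta_{i,a}.\end{aligned}$$
The first three terms in the last line behave as follows.

- The first lies in $[2,4]$ for $a\le j_i$, equals $1$ for $a=j_i+1\ge2$, and is $0$ otherwise.
- The second is less than $-7$ if $j_{i+1}\in\{1,4\}$. Otherwise it is $0$ for $a\ne7$ and lies in $[0,1/4]$ for $a=7$.
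- The third has absolute value at most $0.06$. For $a=j_i+1=3$, it equals $\frac\lambda8[j_{i-1}=7]$. For $a=j_i+1=6$, it equals $\frac\lambda{16}+\frac\lambda8[j_{i-1}=7]$.

Thus $|F_{i,a}|\ge\lambda/16$ in all cases. For large $A$, an iteration therefore acts on each gadget by the following rule. If $j_{i+1}\in\{1,4\}$, then $j_i$ becomes $0$. Otherwise $j_i$ increases by one, with two exceptions: it stays at $7$, and for $i>1$ it waits at $2$ and at $5$ until $j_{i-1}=7$.

**The run.** Suppose that $j_i=0$, all lower gadgets are in state $7$, and gadget $i+1$ is waiting or absent. Let $t_i$ be the number of iterations until $j_i=7$. By induction, gadget $i$ restarts gadget $i-1$ twice and waits for it twice, and all lower gadgets end in state $7$. So $t_1=7$ and $t_i=2t_{i-1}+7$. Starting from the centers for $j_g=0$ and $j_1=\dots=j_{g-1}=7$, we get at least $2^g$ iterations.

Now fix $A$. In every iteration, the closest center wins by $\Omega(1)$ in squared distance, and all points have norm $O(K^g)$. So the run is unchanged if the points move by at most a small constant times $K^{-g}$. Scaling into the unit ball completes the proof. ∎

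### 6.2 Applying the Lower Bound

**Theorem 6.2.** There are absolute constants $C,c>0$ with the following property. Let $d\ge25$, and consider squared Euclidean distances with independent Gaussian noise of standard deviation $\sigma\le1/(2\sqrt{nd})$.

1. For $d\le t\le2^{cn}$, there are means in $[0,1]^d$ with $\Pr[T_0\ge t]\ge\exp(-Cd\log^2t)$.
2. For $C\le b\le n$, there are means in $[0,1]^d$ with $\Pr[T_b\ge2^{cb}]\ge3/4$.

*Proof.* For (1), let $g=\lceil\log_2t\rceil$. Scale the instance of Lemma 6.1 into the ball of radius $1/20$ around $\frac1{10}\mathbf 1$, and use its points as means. Put all remaining means, and one more initial center, at $\mathbf 1$.

By Markov's inequality, the remaining points all stay within distance $1$ of $\mathbf 1$ with probability at least $3/4$. Since $\|\mathbf 1-\frac1{10}\mathbf 1\|\ge4.5$, they then form a cluster that does not interact with the instance. Independently, each of the $O(gd)$ coordinates of the instance changes by at most $\nu/(20\sqrt d)$ with probability at least $\nu/(60\sqrt d)$. Hence
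$$\Pr[T_0\ge t]\ge\exp\bigl(-O(gd(g+\log d))\bigr)=\exp\bigl(-O(d\log^2t)\bigr).$$

For (2), put all means at $\mathbf 1$. The adversary builds the scaled instance, with $g=\Omega(b)$, from the points that it relocates. ∎

## 7 Concluding Remarks

Beyond a polynomial threshold, the probability that k-means needs $t$ iterations on a perturbed input is at most $t^{-\Omega(d\log t/\log\log t)}$, and it can be as large as $t^{-O(d\log t)}$. The remaining gap comes from the factors $r^{O(r)}$ in Lemma 4.3 and in the number of patterns, compared with the $2^{\Omega(g)}$ iterations of Lemma 6.1. We do not close it here.

Two questions about the assumptions also remain. We do not know whether the same tail holds without an upper bound on the Hessian. Nor do we know whether it holds, with a threshold polynomial in $d$, for every perturbation that satisfies the abstract conditions of [11].
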